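# LAGRANGE-TYPE FUNCTIONS WITH FEW MULTIPLIERS IN CONSTRAINED GLOBAL OPTIMIZATION: MIXED PROBLEMS AND EXACT AUXILIARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

For a nonconvex problem with $m$ constraints we study the maximum of the Lagrange function over a $p$-dimensional polytope of multipliers. The resulting lower bound is compared with the value of a mixed problem, in which one chooses a lottery on $j$ points and is penalized for infeasibility on average. The bound dominates this value for all problems if and only if $j+p\ge m+1$. For bounded constraint functions and a fixed penalty parameter, however, it dominates up to an error which decays exponentially in $j\sqrt p/(m\log^3m)$. For $p=m/2$, therefore, about $\sqrt m$ points can replace $m/2$ points at the cost of a polynomially small error, and this order is optimal up to logarithms. For equality constraints, if the penalized mixed problem has the original optimal value, we obtain exact auxiliary functions with $p+1$ multiplier vectors and a correspondingly small penalty parameter.

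*Keywords:* Constrained optimization; Lagrange-type function; Exact auxiliary function; Duality gap; Flat transversal

## 1 INTRODUCTION

Let $X$ be a set, $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$. We deal with the problem

$$P(f,g):\qquad f(x)\to\min,\quad x\in X,\quad g(x)\le0\ \ \text{(inequality form)}\quad\text{or}\quad g(x)=0\ \ \text{(equality form)}.$$

Neither convexity nor continuity is required. We suppose that the solution set $X_*$ is nonempty and write $\rho$ for the optimal value. Put $\Lambda=\mathbb R^m_+$ in the inequality form and $\Lambda=\mathbb R^m$ in the equality form. A polytope $W\subset\Lambda$ defines the auxiliary function

$$M_W(x)=f(x)+\max_{\omega\in W}\langle\omega,g(x)\rangle, \tag{1}$$

and these functions give the lower bounds

$$d_p=\sup_{\dim W\le p}\ \inf_{x\in X}M_W(x),\qquad d_0\le d_1\le\dots\le d_m\le\rho. \tag{2}$$

In the equality form $W$ may be enlarged to a simplex, so $d_p$ is the best bound obtainable with $p+1$ multiplier vectors. In the inequality form the same is true after slack variables are introduced. Indeed, minimization over the slacks replaces a simplex of multipliers by its intersection with $\mathbb R^m_+$. An auxiliary function is called *exact* (an EA function) if its set of global minimizers is $X_*$.

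For $p=0$, (1) is the classical Lagrange function, whose theory rests on convexity of the image of $(f,g)$. At the other end, Evtushenko, Rubinov and Zhadan [8, Theorem 2.1] showed that $m+1$ vectors give a saddle point as soon as the image can be separated by an open convex cone. This condition amounts to calmness, that is, to the existence of a classical penalty function with minimum $\rho$ (see [6]). Several multiplier vectors are also used in surrogate duality [10, 17]. We ask what lies between the two ends: how much convexity is needed for a given number of multipliers?

We measure convexity by the gain from mixing a few points. Let $|\cdot|$ be the Euclidean norm. Put $\psi(v)=|v_+|$ in the inequality form and $\psi(v)=|v|$ in the equality form. For $c>0$ the value of the *mixed problem* is

$$\rho_j(c)=\inf\Big\{\sum_{i=1}^j\alpha_if(x_i)+c\,\psi\Big(\sum_{i=1}^j\alpha_ig(x_i)\Big):\ x_i\in X,\ \alpha_i\ge0,\ \sum_{i=1}^j\alpha_i=1\Big\}. \tag{3}$$

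Let $\rho_j=\sup_c\rho_j(c)$. If the image of $(f,g)$ is compact, $\rho_j$ is the least expected cost of a lottery on $j$ points which is feasible on average. The condition of [8] says that $\rho_1(c)=\rho$ for some $c$.

Our first result is that $d_p\ge\rho_j$ holds for all problems with $m$ constraints if and only if $j+p\ge m+1$.

The main result is that this additive threshold disappears once a very small error is allowed. There is an absolute constant $A$ such that, if $1\le p<m$, $0<\varepsilon\le1$ and

$$j\ \ge\ A\sqrt{\frac{m(m-p)}{p}}\ \log^3m\ \log\frac{2m}{\varepsilon}, \tag{4}$$

then every problem with bounded $g$ satisfies

$$d_p\ \ge\ \rho_j(c)-c\,\varepsilon\sup_X|g|. \tag{5}$$

For polynomially small $\varepsilon$, condition (4) is optimal up to logarithmic factors when $p$ is bounded, and when $p/m$ stays away from $0$ and $1$. We do not determine the optimal order for all $p$. The proofs give existence of the multipliers, not an algorithm.

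Both results translate into statements about flats meeting convex sets. The sufficiency of $j+p\ge m+1$ is the projection argument of Horn [12] and Klee [13]; see [3, Theorem 2.1] for a dual form. Its necessity shows that their bound on the dimension of a transversal flat is sharp for all $j$ and $m$. Below that threshold, the dimension-free Helly theorem [1] gives (5) with $p=0$ and $\varepsilon=j^{-1/2}$. We know of no earlier estimate in this range which is exponential in $j$.

Section 2 contains the translation and the exact threshold. In Section 3 we prove the main tool, a theorem on nonconvex cones, and deduce a transversal theorem. Section 4 contains (5), its consequences for EA functions, and the lower bounds.

Throughout, $B$ is the closed Euclidean unit ball. A *cone* is a set, not necessarily convex, which omits the origin and is invariant under multiplication by positive numbers. A family of sets is *$j$-intersecting* if any $j$ of its members, not necessarily distinct, have a common point.

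## 2 AUXILIARY FUNCTIONS WITH SEVERAL MULTIPLIER VECTORS

Fix $c>0$ and $\eta\in\mathbb R$. To each $x\in X$ we attach the compact convex set

$$C_x=\{\omega\in\Lambda\cap cB:\ f(x)+\langle\omega,g(x)\rangle\ge\eta\}. \tag{6}$$

If $W$ meets every $C_x$, then $M_W\ge\eta$ on $X$.

**Proposition 2.1.** *The family (6) is $j$-intersecting if and only if $\rho_j(c)\ge\eta$.*

*Proof.* We have $c\psi(v)=\max\{\langle\omega,v\rangle:\omega\in\Lambda\cap cB\}$. For fixed $x_1,\dots,x_j$, the minimax theorem shows that the minimum over $\alpha$ in (3) equals

$$\max_{\omega\in\Lambda\cap cB}\ \min_i\ [f(x_i)+\langle\omega,g(x_i)\rangle].\qquad\square$$

In the opposite direction, families of polytopes give rise to optimization problems.

**Proposition 2.2.** *Let $C_1,\dots,C_N\subset\Lambda\cap cB$ be a $j$-intersecting family of polytopes. Put*

$$X=\{1,\dots,N\}\times B,\qquad f(l,u)=\max_{\omega\in C_l}\langle\omega,-u\rangle,\qquad g(l,u)=u.$$

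*Then $\rho=\rho_j(c)=0$ and $\inf_XM_W=-\max_l\operatorname{dist}(W,C_l)$ for every polytope $W\subset\Lambda$.*

*Proof.* The function $f$ is nonnegative at feasible points and vanishes for $u=0$, so $\rho=0$. For $\eta=0$, the set (6) attached to $(l,u)$ contains $C_l$. Hence $0\le\rho_j(c)\le\rho$. Finally, $M_W(l,\cdot)$ is the support function of $W-C_l$, and its minimum over $B$ is $-\operatorname{dist}(0,W-C_l)$. $\square$

**Theorem 2.1.** *Let $1\le j\le m+1$, $p=m+1-j$ and $\rho_j(c)\ge\eta$. Then there exist $\omega_0,\dots,\omega_p\in\Lambda$ such that*

$$f(x)+\max_{0\le i\le p}\langle\omega_i,g(x)\rangle\ge\eta\qquad(x\in X).$$

*In particular, $d_p\ge\rho_j$.*

*Proof.* Write $\mathbb R^m=\mathbb R^p\times\mathbb R^{j-1}$. The projections of the sets $C_x$ onto the second factor are $j$-intersecting, so by Helly's theorem they have a common point $\bar\omega$. In the equality form let $\Delta\subset\mathbb R^p$ be a simplex containing the ball of radius $c$ about the origin. In the inequality form let $\Delta=\{\omega'\in\mathbb R^p_+:\sum_i\omega'_i\le c\sqrt p\}$. The simplex $\Delta\times\{\bar\omega\}$ lies in $\Lambda$ and meets every $C_x$. Take its vertices. $\square$

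**Remark 2.1.** For $\eta=\rho$ the theorem gives a saddle point, since $M_{W}(x_*)\le\rho$ for every $W\subset\Lambda$ and $x_*\in X_*$. The case $j=1$ is the sufficiency part of [8, Theorem 2.1]. The case $j=m+1$ is the classical one.

To show that $p$ cannot be lowered we use the following lemma. Its matrices come from [9]. The device of imposing all but a few of many conditions resembles the use of Hamming balls in [14].

**Lemma 2.1.** *Let $\mathcal L$ be a compact set of $j$-dimensional subspaces of $\mathbb R^n$, and let $Q:\mathbb R^n\to\mathbb R^{n'}$ be a linear map which is injective on each of them. Let $T$ be an open cone meeting every $L\in\mathcal L$. Then there is an open cone $T'\subset T$ which meets every $L\in\mathcal L$ and is such that no nonempty sum of at most $j$ elements of $T'$ lies in $\ker Q$.*

*Proof.*

1\. Let $Z(\tau)$ be the $j\times n'$ matrix with entries $\tau^{il}$. A $j$-dimensional subspace of $\mathbb R^{n'}$ has a basis matrix $Y$ whose columns have their last nonzero entries in rows $l_1<\dots<l_j$. The $(i,a)$ entry of $Z(\tau)Y$ is a polynomial of degree $il_a$. By the rearrangement inequality, the diagonal term is the only term of highest degree in $\det Z(\tau)Y$. This determinant is therefore a nonzero polynomial of degree at most $N_0=j^2n'$.

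Put $\pi_a=Z(a)Q$ for $a=1,\dots,N$, where $N=jN_0+1$. Each $L\in\mathcal L$ is mapped bijectively onto $\mathbb R^j$ by all but at most $N_0$ of the $\pi_a$. Bijectivity is an open condition. Hence $\mathcal L$ is a finite union of compact sets $\mathcal L_\nu$ with the following property: there is a set $I_\nu$, omitting at most $N_0$ indices, such that $\pi_a|_L$ is bijective for $a\in I_\nu$ and $L\in\mathcal L_\nu$.

2\. Fix a dense sequence $q_1,q_2,\dots$ in $\mathbb R^j$, any $j$ terms of which are linearly independent. We construct open cones $G_1,\dots,G_N\subset\mathbb R^j$ such that no nonempty sum of at most $j$ elements of $G_a$ vanishes, and such that

$$T_{\nu,a}=T\cap\bigcap_{b\in I_\nu,\ b\le a}\pi_b^{-1}(G_b)$$

meets every $L\in\mathcal L_\nu$.

Suppose $G_1,\dots,G_{a-1}$ are given. For $a\in I_\nu$ and $L\in\mathcal L_\nu$, the set $\pi_a(L\cap T_{\nu,a-1})$ is open and nonempty, so it contains some $q_i$. The same $q_i$ serves for all nearby $L$. By compactness, finitely many terms $q_1,\dots,q_R$ serve for all such $\nu$ and $L$. Surround them by open balls so small that points taken from at most $j$ different balls, one from each, are linearly independent. Let $G_a$ consist of the positive multiples of points of these balls. Terms of a sum which come from the same ball can be merged, so $G_a$ has both required properties.

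3\. Put $T'=\bigcup_\nu T_{\nu,N}$. Any $j$ of the sets $I_\nu$ share an index $a$, because $N>jN_0$. Thus any $j$ elements of $T'$ are mapped into $G_a$ by one and the same $\pi_a$. A nonempty sum of at most $j$ of them is not in $\ker\pi_a\supset\ker Q$. $\square$

**Theorem 2.2.** *Let $j\ge1$, $p\ge0$ and $j+p\le m$. There is a finite $j$-intersecting family of polytopes in $\mathbb R^m$ such that no $p$-dimensional flat meets all of them. In either form there is a problem, with compact $X$ and continuous $f$ and $g$, such that $\rho_j(c)=\rho$ for some $c$ and $d_p<\rho$.*

*Proof.* We may take $p=m-j$. We work in $\mathbb R^{1+m}$ and put $e_0=(1,0,\dots,0)$.

1\. Apply Lemma 2.1 to the set of all $j$-dimensional subspaces, the identity map and the cone $\mathbb R^{1+m}\setminus\{0\}$. Call the resulting cone $T_1$. After a rotation, $e_0\in T_1$. Choose an open convex cone $U$ with $e_0\in U\subset T_1$.

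The $j$-dimensional subspaces missing $U$ form a compact set. The map $Q$ which deletes the first coordinate is injective on them. Applying the lemma again gives an open cone $T_2\subset T_1$, and $T=U\cup T_2$ meets every $j$-dimensional subspace.

We claim that

$$0\notin\operatorname{conv}\{e_0,t_1,\dots,t_j\}\qquad(t_1,\dots,t_j\in T). \tag{7}$$

Suppose a convex combination vanishes. If some $t_i\in U$ has positive weight, merge all terms from $U$, including the multiple of $e_0$, into one. We obtain a vanishing sum of at most $j$ elements of $T_1$, which is impossible. Otherwise a nonempty sum of at most $j$ elements of $T_2$ lies in $\ker Q$, which is also impossible.

2\. By compactness there are closed balls $B_1,\dots,B_N\subset T$ whose union meets every $j$-dimensional subspace. Let $J$ be a set of at most $j$ indices. By (7) and strict separation, there is a vector $(1,\omega_J)$ which has positive inner product with all points of $B_l$, $l\in J$. The polytopes $C_l=\operatorname{conv}\{\omega_J:l\in J\}$ are $j$-intersecting.

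Let $F\subset\mathbb R^m$ be a flat of dimension $m-j$. The vectors orthogonal to $\{1\}\times F$ form a $j$-dimensional subspace, which contains a point $t$ of some $B_l$. The affine function $\langle t,(1,\omega)\rangle$ vanishes on $F$ and is positive on $C_l$. Hence $F\cap C_l=\emptyset$.

3\. The flats of this dimension within distance $1$ of $C_1$ form a compact set. Therefore $\inf_F\max_l\operatorname{dist}(F,C_l)>0$. Translate the family into $\mathbb R^m_+$ and apply Proposition 2.2. $\square$

## 3 CONES MEETING ALL SUBSPACES OF A GIVEN CODIMENSION

By Lemma 2.1, a cone in $\mathbb R^n$ can meet all subspaces of codimension $k$ although no sum of $n-k$ of its elements vanishes. We now show that, after any thickening of such a cone, sums of about $n/\sqrt k$ elements approximate every vector in a suitable norm.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, $n\ge2$. For a convex body $V$, let $h_V$ be its support function. If $0$ is an interior point, let $\|\cdot\|_V$ be its gauge and $V^\circ$ its polar. We use three known results, in which $A_1$ is an absolute constant.

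**(A)** If the uniform distribution on a convex body $V$ has mean $z$ and covariance matrix $\Sigma$, then

$$\mathbb E\,\|\Sigma^{1/2}\gamma\|_{V-z}\le A_1\log n,\qquad \mathbb E\,h_{V-z}(\Sigma^{-1/2}\gamma)\le A_1n\log^2n.$$

No symmetry is needed. The first estimate is due to Bizeul and Klartag and the second to E. Milman [16]; see [5, Corollary 1.7 and (10)].

**(B)** If $H\ni0$ is a convex body and $1\le k<n$, there is a subspace $L$ of codimension $k$ such that $|u|\le A_1k^{-1/2}\,\mathbb E\,h_H(\gamma)$ for $u\in H\cap L$. This is the low $M^*$-estimate [18], applied to $H-H$.

**(C)** If $H$ is a symmetric convex body of Gaussian measure at least $1/2$ and $u_1,\dots,u_N\in B$, then $\sum_i\pm u_i\in5H$ for some choice of signs. This is Banaszczyk's theorem [2].

For a cone $T$, let $T^{(q)}$ be the set of sums of at most $q$ elements of $T$, including the empty sum.

**Theorem 3.1.** *Let $2\le k<n$ and $0<\theta<1$. Let $S\subset\mathbb R^n$ be a set of unit vectors which meets every subspace of codimension $k$, and put*

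$$T=\{\tau(s+\theta e):\ \tau>0,\ s\in S,\ e\in B\}.$$

*Then there are a symmetric convex body $D$ and an integer $q\le A_2\,n\log^3n/\sqrt k$ such that*

$$\tfrac12B\subset D\subset\tfrac{3n}{\theta}B,\qquad D\subset T^{(q)}+\tfrac12D. \tag{8}$$

*Here $A_2$ is an absolute constant.*

*Proof.* First apply (B) to $H=\Sigma^{1/2}(V-z)^\circ$ and use the first estimate in (A). With $a=\sqrt2A_1^2\log n$, we find that every convex body $V$ has a subspace $L$ of codimension $k-1$ such that

$$|\Sigma^{1/2}t|\le ak^{-1/2}\,h_{V-z}(t)\qquad(t\in L). \tag{9}$$

Put $\lambda=2a^2/k$, $\sigma=\theta/(n+1)$ and $\delta=\sigma^2/2$.

1\. *Choice of a Euclidean structure.* For a symmetric matrix $\Gamma$ with $\delta I\preceq\Gamma\preceq I$, let $|t|_\Gamma=|\Gamma^{1/2}t|$ and

$$V_\Gamma=\{y\in3B:\ \langle y,t\rangle\le|t|_\Gamma\ \text{ for all }t\in T\}.$$

This convex body contains $\sqrt\delta B$. If $\Gamma'\preceq\kappa^2\Gamma$ with $\kappa\ge1$, then $V_{\Gamma'}\subset\kappa V_\Gamma$. Hence $V_\Gamma$ and its covariance matrix $\Sigma_\Gamma$ depend continuously on $\Gamma$.

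Let $\chi(\xi)=\min\{1,\max\{\delta,\xi\}\}$ act on symmetric matrices through their eigenvalues. By Brouwer's theorem there is $\Gamma$ such that

$$\Gamma=\chi(\Sigma_\Gamma/\lambda). \tag{10}$$

Fix this $\Gamma$. Write $V=V_\Gamma$ and $\Sigma=\Sigma_\Gamma$, and let $z$ be the barycenter of $V$.

2\. *The body $V$ lies in $2B$.* Take $L$ as in (9) and choose $s\in S\cap L\cap z^\perp$. Then $h_{V-z}(s)=h_V(s)\le|s|_\Gamma$. By (10), $\Gamma\preceq\Sigma/\lambda+\delta I$, so

$$|s|_\Gamma^2\le\lambda^{-1}|\Sigma^{1/2}s|^2+\delta\le\tfrac12|s|^2_\Gamma+\delta.$$

Thus $|s|_\Gamma\le\sigma$.

Since $z$ is the barycenter, $z-V\subset n(V-z)$. This gives $-\langle y,s\rangle\le n\sigma$ for $y\in V$. For nonzero $y\in V$ and $e=y/|y|$ we obtain

$$\theta|y|=\langle y,s+\theta e\rangle-\langle y,s\rangle\le|s+\theta e|_\Gamma+n\sigma\le\theta+(n+1)\sigma=2\theta.$$

So $V\subset2B$. By convexity, the restriction $y\in3B$ in the definition of $V$ is redundant. The bipolar theorem now gives

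$$V^\circ=\overline{\operatorname{conv}}\big(\{0\}\cup\{t\in T:|t|_\Gamma=1\}\big). \tag{11}$$

Put $D=V^\circ\cap(-V^\circ)$. Since $\sqrt\delta B\subset V\subset2B$ and $\delta^{-1/2}\le3n/\theta$, the first two inclusions in (8) hold.

3\. *The mean width of $V$.* Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues greater than $\lambda$. By (10),

$$\Gamma^{-1/2}=\Pi+\Gamma^{-1/2}(I-\Pi),\qquad \Gamma^{-1}(I-\Pi)\preceq\lambda\Sigma^{-1}.$$

The expectation of a convex function of a centered Gaussian vector increases with the covariance matrix. Also, translating $V$ does not change the Gaussian mean of $h_V$. Using $V\subset2B$ and the second estimate in (A), we get

$$\mathbb E\,h_V(\Gamma^{-1/2}\gamma)\le\mathbb E\,h_V(\Pi\gamma)+\sqrt\lambda\ \mathbb E\,h_V(\Sigma^{-1/2}\gamma)\le w,$$

where $w=2\sqrt n+\sqrt\lambda A_1n\log^2n$. Put $q=\lceil80w\rceil$. Since $\sqrt n\le n/\sqrt k$, this integer has the asserted size.

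We have $\|v\|_D=\max\{h_V(v),h_V(-v)\}$, so $\mathbb E\|\Gamma^{-1/2}\gamma\|_D\le2w$. By Markov's inequality, $4w\Gamma^{1/2}D$ has Gaussian measure at least $1/2$. By (C), any finite family of vectors with $|t_i|_\Gamma=1$ admits signs such that

$$\Big\|\sum_i\pm t_i\Big\|_D\le20w. \tag{12}$$

4\. *Rounding.* This step follows [15]; see [7] for its use in approximate Carathéodory theorems. Let $v\in D$. By (11), there are finitely many $t_i\in T$ with $|t_i|_\Gamma=1$ and dyadic rationals $\alpha_i\ge0$ such that

$$\sum_i\alpha_i\le q,\qquad\Big\|v-\frac1q\sum_i\alpha_it_i\Big\|_D\le\frac14.$$

Suppose all $\alpha_i$ are multiples of $2^{-l}$, $l\ge1$. Apply (12) to those $t_i$ for which $2^l\alpha_i$ is odd. Reverse all the signs if their sum is positive, and add $\pm2^{-l}$ to the corresponding $\alpha_i$. The new coefficients are nonnegative multiples of $2^{-l+1}$, and their sum has not increased. The vector $\sum_i\alpha_it_i$ has moved by at most $20w2^{-l}$ in the norm $\|\cdot\|_D$.

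Repeating this, we reach nonnegative integers with sum at most $q$. At most $q$ of them are nonzero. The resulting vector $u=q^{-1}\sum_i\alpha_it_i$ belongs to $T^{(q)}$, and $\|v-u\|_D\le1/4+20w/q\le1/2$. $\square$

**Theorem 3.2.** *There is an absolute constant $A_0$ with the following property. Let $1\le p<m$ and $0<\varepsilon\le1$, and let (4) hold with $A_0$ in place of $A$. Then for every $j$-intersecting family of compact convex subsets of $B\subset\mathbb R^m$ there is a $p$-dimensional flat within distance $\varepsilon$ of every member.*

*Proof.*

1\. We first prove the assertion under the condition

$$j\ge A_3\,mp^{-1/2}\log^3m\,\log(2m/\varepsilon) \tag{13}$$

with a large absolute constant $A_3$. Suppose there is no such flat. Put $n=m+1$, $k=p+1$ and $e_0=(1,0,\dots,0)\in\mathbb R^n$. Let $S$ be the set of unit vectors $s\in\mathbb R^n$ for which some member $C$ satisfies

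$$\langle s,(1,\omega)\rangle\ge\varepsilon/3\qquad(\omega\in C).$$

We show that $S$ meets every subspace $L$ of codimension $k$. This is clear if $e_0\in L$, because $e_0\in S$. Otherwise $F=\{\omega:(1,\omega)\in L^\perp\}$ is a $p$-dimensional flat, and $\{1\}\times F$ spans $L^\perp$. Some member $C$ has distance $d>\varepsilon$ from $F$. Let $y\in F$ and $b\in C$ be nearest points, and put $u=(b-y)/d$.

The affine function $\ell(\omega)=\langle u,\omega-y\rangle$ vanishes on $F$ and is at least $d$ on $C$. Its coefficient vector $(\ell(0),u)$ therefore lies in $L$. Since $\ell(0)=d-\langle u,b\rangle$, this vector has norm at most $d+2$. As $d/(d+2)\ge\varepsilon/3$, its normalization belongs to $S$.

2\. Apply Theorem 3.1 with $\theta=\varepsilon/12$. We have $|(1,\omega)|\le\sqrt2$ for $\omega\in B$. Hence every $t\in T$ has a member $C$ on which $\langle t,(1,\omega)\rangle>0$.

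Put $R=\lceil\log_2(102n/\varepsilon)\rceil$. Iterating (8) gives $D\subset T^{(qR)}+2^{-R}D$. Thus

$$-\tfrac12e_0=u+2^{-R}v,\qquad u\in T^{(qR)},\quad|v|\le36n/\varepsilon.$$

By (13), $qR\le j$. The members attached to the summands of $u$ therefore have a common point, so $\langle u,(1,\omega)\rangle\ge0$ for some $\omega\in B$. Taking the inner product with $(1,\omega)$ yields

$$\tfrac12\le2^{-R}\,36\sqrt2\,n/\varepsilon.$$

This contradicts the choice of $R$, since $72\sqrt2<102$.

3\. Put $A_0=2A_3$. If $p\le m/2$, then (4) with this constant implies (13). If $p>m/2$, put $r=m-p$ and project the family orthogonally onto $\mathbb R^{2r}$. Now (4) implies (13) with $(2r,r)$ in place of $(m,p)$. The preimage of the resulting $r$-dimensional flat has dimension $p$ and is within distance $\varepsilon$ of every member. $\square$

**Remark 3.1.** The factor $\log^3m$ is the product of the logarithms in (A). Sharper isotropic estimates, such as those in [4], reduce it with no other change in the proof.

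## 4 DUALITY GAP AND EXACT AUXILIARY FUNCTIONS

From now on the constant in (4) is $A=2A_0$.

**Theorem 4.1.** *Consider $P(f,g)$ in either form. Let $1\le p<m$ and $0<\varepsilon\le1$, let (4) hold, and let $\rho_j(c)\ge\eta$. Then there is a polytope $W\subset\Lambda$ with $\dim W\le p$ such that*

$$M_W(x)+c\,\varepsilon\,|g(x)|\ge\eta\qquad(x\in X). \tag{14}$$

*In particular, (5) holds if $g$ is bounded.*

*Proof.* Put $\varepsilon'=\varepsilon/(1+\sqrt m)$, so that $\log(2m/\varepsilon')\le2\log(2m/\varepsilon)$. By Proposition 2.1, Theorem 3.2 applies to the sets $c^{-1}C_x$. We obtain a $p$-dimensional flat within distance $c\varepsilon'$ of every $C_x$.

Translate this flat by $c\varepsilon'(1,\dots,1)$ and call the result $F$. Every $C_x$ is then within distance $c\varepsilon$ of a point of $F\cap\Lambda$. Such a point $\omega$ lies in $[-2c,2c]^m$ and satisfies

$$f(x)+\langle\omega,g(x)\rangle\ge\eta-c\varepsilon|g(x)|.$$

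Take $W=F\cap\Lambda\cap[-2c,2c]^m$. $\square$

Condition (4) allows the choice

$$\varepsilon=2m\exp\Big(-\frac{j\sqrt p}{A\,m\log^3m}\Big)$$

whenever this number is at most $1$.

We state the consequences for EA functions in the equality form. They apply to inequalities after slack variables are introduced, which does not change $\rho_j(c)$.

**Corollary 4.1.** *Let the problem have the equality form and let $\rho_j(c)=\rho$. Suppose that $1\le p<m$, $0<\varepsilon\le1$ and (4) holds. Then there exist $\omega_0,\dots,\omega_p\in\mathbb R^m$ such that*

$$f(x)+\max_{0\le i\le p}\langle\omega_i,g(x)\rangle+c'|g(x)|$$

*is an EA function for every $c'>c\varepsilon$.*

*Proof.* Apply Theorem 4.1 with $\eta=\rho$, and take the vertices of a $p$-dimensional simplex containing $W$. The function equals $f$ at feasible points. By (14) it exceeds $\rho$ at infeasible points. $\square$

Under a strict version of the hypothesis, the penalty term can be dropped.

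**Corollary 4.2.** *Let the problem have the equality form. Suppose that, for some $0<\sigma\le c$, all lotteries on $j$ points satisfy*

$$\sum_i\alpha_if(x_i)+c\,\Big|\sum_i\alpha_ig(x_i)\Big|\ \ge\ \rho+\sigma\sum_i\alpha_i|g(x_i)|. \tag{15}$$

*If $p$ is an integer with*

$$\Big(A\,\frac mj\,\log^3m\,\log\frac{4mc}{\sigma}\Big)^2\le p<m,$$

*then $f(x)+\max_{0\le i\le p}\langle\omega_i,g(x)\rangle$ is an EA function for some $\omega_0,\dots,\omega_p\in\mathbb R^m$.*

*Proof.* Apply Theorem 4.1 to the objective $f-\sigma|g|$, with $\eta=\rho$ and $\varepsilon=\sigma/(2c)$. For the original objective this gives $M_W\ge\rho+\sigma|g|/2$. Conclude as in Corollary 4.1. $\square$

**Remark 4.1.** Suppose (15) holds with $j=\lceil m/10\rceil$ and $c/\sigma$ is polynomial in $m$. Then $O(\log^8m)$ multiplier vectors suffice, whereas Theorem 2.1 uses about $0.9m$. The dependence on $c/\sigma$ cannot be removed. Indeed, add $\sigma|g|$ to the objective in Theorem 2.2. The new problem satisfies (15), and for small $\sigma$ it still has $d_{m-j}<\rho$.

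We turn to the sharpness of (4). The second construction below adapts the random polytope without symmetric projections of Gluskin, Litvak and Tomczak-Jaegermann [11].

**Theorem 4.2.** *There is an absolute constant $a_0>0$ with the following property. If $m\ge2$, $0\le p<m$ and*

$$1\le j\le a_0\max\Big\{\frac m{p+1},\ \frac{m-p}{\sqrt{m\log m}}\Big\},$$

*then some problem in the equality form has $|g|\le1$, $\rho_j(1)=\rho$ and $d_p\le\rho-1/(2m)$. The same holds in the inequality form with $\rho_j(1+\sqrt m)$ in place of $\rho_j(1)$.*

*Proof.* Take $a_0=2^{-28}$; in particular $j\le m$. For unit vectors $u_1,\dots,u_N\in\mathbb R^m$ put

$$C_l=\frac1ju_l+\Big(1-\frac1j\Big)\operatorname{conv}\{u_1,\dots,u_N\}\subset B.$$

The sets $C_{l_1},\dots,C_{l_j}$ all contain the average of $u_{l_1},\dots,u_{l_j}$. By Proposition 2.2, it suffices to choose the vectors so that no $p$-dimensional flat is within distance $1/(2m)$ of every $C_l$. For the inequality form we then translate the family by $(1,\dots,1)$.

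1\. Let $j\le a_0m/(p+1)$. Take the $m$ coordinate vectors. Suppose a $p$-dimensional flat contains points $y_l$ within distance $1/(2m)$ of $C_l$. The matrix with columns $y_l$ has rank at most $p+1$. Its columns have $\ell_1$-norm at most $2$, so its eigenvalues have modulus at most $2$. Its trace is at least $m/(2j)$. Hence $m/(2j)\le2(p+1)$, a contradiction.

2\. Let $j\le a_0r/\sqrt{m\log m}$, where $r=m-p$. Then $r\ge2^{28}$. Put $N=m^4$ and $\beta=8\sqrt{(\log m)/m}$. We claim that the vectors can be chosen so that, for every orthogonal projection $P$ of rank $r$, at least $N/2$ indices $l$ satisfy

$$|Pu_l|^2\ge\frac r{4m},\qquad|\langle Pu_l,u_i\rangle|\le2\beta\quad(i\ne l). \tag{16}$$

Choose the vectors independently and uniformly on the sphere, and fix $P$. Call $l$ *bad for* a set $J$ of indices if $|Pu_l|^2<r/(2m)$, or if $|\langle Pu_l,u_i\rangle|>\beta$ for some $i\in J\setminus\{l\}$. Suppose more than $N/2$ indices are bad for $\{1,\dots,N\}$. Averaging over all subsets shows that some $J$ has at least $N/8$ indices outside $J$ which are bad for $J$.

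Fix $J$ and condition on the vectors $u_i$, $i\in J$. For $l\notin J$, the events that $l$ is bad for $J$ are independent. The variable $|Pu_l|^2$ has mean $r/m$ and variance at most $2r/m^2$. By Chebyshev's inequality and the usual estimate for spherical caps, each event has probability at most

$$8/r+2Ne^{-m\beta^2/2}\le2^{-24}.$$

Summing over $J$ and over the set of bad indices, we find that more than $N/2$ indices are bad for $\{1,\dots,N\}$ with probability at most $4^N2^{-3N}=2^{-N}$.

The projections of rank $r$ have a $(1/m)$-net in the operator norm with at most $(2m+1)^{m^2}<2^N$ elements. Choose the vectors so that at most $N/2$ indices are bad for each projection in the net. Since $1/m\le\min\{r/(4m),\beta\}$, the claim follows.

3\. With these vectors, suppose a $p$-dimensional flat is within distance $\beta$ of every $C_l$. Let $P$ be the orthogonal projection along the flat, and let $y$ be the point to which the flat is mapped. Then $|y-\sum_i\alpha_iPu_i|\le\beta$ for some probability vector $\alpha$. For each $l$ satisfying (16),

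$$\frac1j|Pu_l|^2-3\beta\le\langle y,Pu_l\rangle\le\alpha_l|Pu_l|^2+3\beta.$$

Consequently $\alpha_l\ge1/j-24\beta m/r\ge1/(2j)$. At most $2j<N/2$ indices can have this property, which contradicts the claim. Finally, $\beta\ge1/(2m)$. $\square$

**Remark 4.2.** Consider problems in the equality form with $|g|\le1$ and $\rho_j(1)=\rho$, and let $1\le p<m$. By Theorems 2.1 and 2.2, after rescaling the objective, the least $j$ which guarantees $d_p=\rho$ is $m+1-p$. By Theorems 4.1 and 4.2, the least $j$ which guarantees $\rho-d_p\le1/(4m)$ lies between constant multiples of

$$\max\Big\{\frac mp,\ \frac{m-p}{\sqrt{m\log m}}\Big\}\qquad\text{and}\qquad\sqrt{\frac{m(m-p)}p}\,\log^4m.$$

Up to logarithms it is $m$ for bounded $p$, and $\sqrt m$ when $p/m$ stays away from $0$ and $1$. For $p=m^\kappa$ with $0<\kappa<1$ the two bounds differ by a power of $m$, and the true order remains open.
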